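# An Optimal Weight for Adaptive Lasso Selection between Stationary and Unit Root Autoregressions

Claude

*Autonomous unpublished manuscript*

***Abstract***

The adaptive Lasso decides whether an autoregression has a unit root through the penalty weight of one regressor. We determine how well any weight can perform and construct a weight that reaches this limit. Suppose that a selection rule wrongly declares stationarity with a probability $\alpha_T$ that vanishes at most polynomially fast. Under a mild smoothness condition, its power at the root $1-c/T$ cannot exceed $\Phi\big(\sqrt{2c}-\sqrt{8\log(1/\alpha_T)/\mathcal I}\big)+o(1)$, where $\mathcal I$ is the standardised Fisher information of the innovations. Our weight attains this bound simultaneously at all stationary roots, without knowledge of the innovation density, the lag coefficients or a linear trend. Its error probability under a unit root is controlled in every sample size and for every innovation distribution. We also prove that a consistent rule can detect $1/T$-local alternatives if and only if the Fisher information is infinite, in which case the same weight detects all of them. The range-based weight of Arnold and Reinschlüssel (2024a) has efficiency zero in this comparison.

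## 1 Introduction

Penalised least squares estimates a model and selects its variables in a single step. The usual measure of success is the oracle property, which the adaptive Lasso of Zou (2006) achieves by giving each coefficient a data-dependent penalty weight. Very many weights share this property, so it offers little guidance on which one to use.

The choice is especially consequential in augmented Dickey–Fuller (ADF) regressions, where keeping the lagged level amounts to declaring the series stationary. Consistent classification of the order of integration goes back at least to Stock (1994). Caner and Knight (2013) approach it by penalisation, and Kock (2016) proves the oracle property of the adaptive Lasso with ordinary least squares (OLS) weights. Kock also shows that consistent tuning leaves this estimator without power against local alternatives. Pötscher and Schneider (2009) and Reichold and Schneider (2026) derive detection rates for OLS weights in classical and cointegrating regressions.

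Arnold and Reinschlüssel (2024a) propose *information enrichment*: the weight of the lagged level may draw on evidence beyond its OLS coefficient. They use a range statistic of Herwartz and Siedenburg (2010) and show that the lagged level then enters the solution path earlier under fixed stationary alternatives. They leave two questions open. How should the weight be chosen? And can reliable selection be combined with power against local alternatives?

The theory of unit root tests at a fixed level suggests that the first question has no clean answer. No test is asymptotically uniformly most powerful, even with Gaussian errors, and an unknown linear trend lowers the power envelope (Elliott et al., 1996). Adaptation to an unrestricted innovation density is impossible (Jansson, 2008). The semiparametric tests of Zhou et al. (2019) are accordingly optimal at one alternative, among invariant tests.

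We show that all three obstacles disappear for consistent rules, whose level $\alpha_T$ tends to zero. We construct a weight with the following properties.

1. For any i.i.d. innovations and any sample size, the probability that a unit root process is declared stationary is at most a known power of the penalty (Theorem 1).
2. For smooth densities, the resulting Lasso is asymptotically uniformly most powerful. Its competitors may be arbitrary rules that know the density, the lag coefficients and the trend. The sharp detection boundary is $T(1-\varrho)=4\log(1/\alpha_T)/\mathcal I$ (Theorems 2 and 3).
3. Whenever any consistent rule has power against some local alternative, the consistently tuned Lasso with this weight can detect every local alternative with probability tending to one. This happens exactly when $\mathcal I=\infty$ (Theorem 4).

That tests can become uniformly optimal as the level vanishes is known for independent observations (Kallenberg, 1978; Inglot et al., 2000). Gapeev and Küchler (2008) obtain error exponents for Gaussian Ornstein–Uhlenbeck models. Finite-sample unit root tests exist under symmetry or a parametric error law (Luger, 2003; Nguyen, 2020), without a uniform optimality property. Theorem 4 resembles Shepp's (1965) dichotomy for deterministic translations of an i.i.d. sequence, and faster rates are known for particular non-regular autoregressions (Nielsen and Shephard, 2003). We are not aware of an earlier unit root procedure that is uniformly optimal and adaptive, with or without finite-sample validity.

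Section 2 sets out the model. Section 3 constructs the weight and states the main results. Section 4 evaluates the existing weights, and Section 5 concludes. The Appendix contains all proofs.

Throughout, $\Phi$ is the standard normal distribution function, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $\|\cdot\|_q$ is the $L^q$ norm. Functions act on vectors entrywise. The letter $C$ denotes positive constants that may depend on the model but not on $T$. We abbreviate "with probability approaching one" to w.p.a.1.

## 2 Consistent selection of autoregressions by the adaptive Lasso

We observe $y_{-p},\dots,y_T$ from

$$
y_t=\mu_0+\mu_1t+x_t,\qquad x_t=\varrho x_{t-1}+u_t,\qquad u_t=\sum_{j=1}^p a_ju_{t-j}+\varepsilon_t, \tag{1}
$$

with $x_t=u_t=0$ for $t<-p$. The order $p\ge0$ is fixed and may exceed the true one. We write $P_\varrho$ for the law of the data and put $c=T(1-\varrho)$.

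**Assumption 1.** *The polynomial $a(z)=1-\sum_j a_jz^j$ has no zero in $|z|\le1$. The $\varepsilon_t$ are i.i.d. with law $F$, mean zero, variance $\sigma^2>0$ and finite fourth moment.*

This is the sparse setting of Arnold and Reinschlüssel (2024a). It does not require a density, so we define the Fisher information by

$$
I=\sup_g\big\{2\,\mathrm Eg'(\varepsilon_t)-\mathrm Eg(\varepsilon_t)^2\big\},\qquad \mathcal I=\sigma^2I,
$$

with the supremum over smooth, compactly supported $g$. By Huber (1964, Theorem 3), $I<\infty$ if and only if $F$ has an absolutely continuous density $f$ whose score $\psi=-f'/f$ is in $L^2(F)$. In that case $I=\mathrm E\psi(\varepsilon_t)^2$, and $\varphi=\sqrt f$ is absolutely continuous with $\varphi'=-\psi\varphi/2$ (Hájek, 1972). Integration by parts gives $\mathrm E\psi(\varepsilon_t)=0$ and $\mathrm E\varepsilon_t\psi(\varepsilon_t)=1$. Hence $\mathcal I\in[1,\infty]$, with $\mathcal I=1$ only for Gaussian $F$.

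For exact power functions we need slightly more than finite information.

**Assumption 2.** *$I<\infty$, and for some $\eta\in(0,1]$ we have $\mathrm E|\psi(\varepsilon_t)|^{2+\eta}<\infty$ and $\|\varphi'(\cdot-h)-\varphi'\|_2=O(|h|^\eta)$ as $h\to0$.*

Examples are the normal, logistic, Laplace and Student laws, and centred gamma laws with shape above two. Symmetry is not required.

The adaptive Lasso minimises

$$
\sum_{t=1}^T\Big(\Delta y_t-\nu_0-\nu_1t-\rho y_{t-1}-\sum_{j=1}^p\delta_j\Delta y_{t-j}\Big)^2+2\lambda\Big(w|\rho|+\sum_{j=1}^p\frac{|\delta_j|}{|\hat\delta_j|}\Big), \tag{2}
$$

where $\hat\rho$ and $\hat\delta$ denote the OLS estimates, $0/0=0$, and $w$ is the weight to be chosen. Let $\hat\rho_\lambda$ be the minimising value of $\rho$. If the design is singular, we use the minimum-norm OLS estimate and take $\hat\rho_\lambda=0$ whenever possible.

Let $\hat\varepsilon^{\,0}_t(\lambda)$ be the residuals from minimising (2) subject to $\rho=0$. The first-order conditions give

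$$
\hat\rho_\lambda\neq0\iff G(\lambda)>\lambda w,\qquad G(\lambda):=\Big|\sum_{t=1}^T y_{t-1}\hat\varepsilon^{\,0}_t(\lambda)\Big|. \tag{3}
$$

The number $M=\sup_{\lambda>0}G(\lambda)$ is finite and does not depend on $w$.

A *selector* is any rule, possibly randomised, that decides whether to declare stationarity. It has *level* $\alpha_T$ if it does so with $P_1$-probability at most $\alpha_T$. Its *power* is the corresponding probability under $P_\varrho$ with $|\varrho|<1$. Every combination of a weight and a tuning method is a selector, and consistency requires $\alpha_T\to0$.

## 3 An efficiently enriched weight

### 3.1 Construction

Under a unit root, correctly filtered differences are exchangeable. The weight measures the evidence against this property.

For $z\in\mathbb R^T$, let $\bar z_t$ and $s_t^2$ be the mean and variance of $z_t,\dots,z_T$, both with divisor $T-t+1$. For $r,z\in\mathbb R^T$ define

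$$
N(r,z)=\sum_{t=1}^Tr_t(z_t-\bar z_t),\qquad V(r,z)=\sum_{t=1}^Tr_t^2\Big\{\tfrac13(z_t-\bar z_t)^2+\tfrac23s_t^2\Big\},
$$

$$
B(r,z)=\int_{\mathbb R}\exp\Big\{hN(r,z)-\tfrac12h^2V(r,z)\Big\}\frac{dh}{\pi(1+h^2)}. \tag{4}
$$

Thus $B(r,z)$ is large when $r_t$ predicts $z_t$. For a sequence $S_0,S_1,\dots$ let

$$
D_k(S)=S_k-\sum_{s=0}^k\frac{6s-2k+2}{(k+1)(k+2)}\,S_s. \tag{5}
$$

This is the last residual from fitting a line to $S_0,\dots,S_k$.

Put $m=\lceil\exp\sqrt{\log T}\,\rceil$, which grows faster than every power of $\log T$ and slower than every power of $T$. Let $b(x)$ stack $\cos(kx/m)$ and $\sin(kx/m)$ for $k=1,\dots,m^2$. Finally, let $\mathcal D\subset\mathbb R^p$ be the closure of the set of coefficient vectors allowed by Assumption 1. This set is compact.

**Algorithm 1** (the weight $w^\circ$). Fix $\gamma>0$.

1. For $\delta\in\mathcal D$, form $e_t=\Delta y_t-\sum_j\delta_j\Delta y_{t-j}$ and $S_k=e_1+\dots+e_k$, with $S_0=0$.
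2. Let $\hat\Sigma$ be the sample covariance matrix of the $b(e_t)$ and $\hat\kappa$ the sample mean of the $b'(e_t)$. Estimate the score by $\hat g(x)=b(x)^\top(\hat\Sigma+\mathrm{Id})^{-1}\hat\kappa$.
3. Form the predictors
$$
r^0_t=\frac{D_{t-1}(S)}T,\qquad r_t^j=\Delta y_{t-j}-\frac{y_{t-1}-y_{-p}}{t+p-1},\quad j=1,\dots,p.
$$
4. Compute
$$
\mathcal E_T=\min_{\delta\in\mathcal D}\ \frac1{p+2}\Big\{B\big(r^0,\hat g(e)\big)+\sum_{j=0}^pB(r^j,e)\Big\},\qquad w^\circ=\frac{M}{\mathcal E_T^{\,\gamma}}. \tag{6}
$$

The first term in (6) delivers efficiency near the unit root. The term with $j=0$ handles distant alternatives, and those with $j\ge1$ rule out wrong values of $\delta$.

The weight does not depend on $\mu_0$ or $\mu_1$. Indeed, (5) annihilates lines, and a common shift of the $e_t$ rotates $b(e_t)$ and $b'(e_t)$ without changing $\hat g(e_t)$.

**Remark 1.** The building blocks are known. The differences $z_t-\bar z_t$ are forward orthogonal deviations (Arellano and Bover, 1995), used as in sampling without replacement (Waudby-Smith and Ramdas, 2020). The form of $V$ is due to Delyon (2009), and (4) is a mixture in the sense of Robbins (1970). Step 2 is a ridge version of the score estimator of Cox (1985), and (5) is recursive detrending (Taylor, 2002). Taking the worst case over nuisance parameters follows Dufour (2006) and Wasserman et al. (2020). The main work below is to show that these devices together cost no power asymptotically.

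### 3.2 The solution path under a unit root

In the rest of this section, $\hat\rho_\lambda$ is computed with $w=w^\circ$.

**Theorem 1** (Exact calibration). *Let $\varrho=1$ and $(a_1,\dots,a_p)\in\mathcal D$, and let the $\varepsilon_t$ be i.i.d. with an arbitrary distribution. For every $T$ and $\lambda>0$, we have $\mathrm E\,\mathcal E_T\le1$ and*

$$
P_1\big(\hat\rho_{\lambda'}\ne0\text{ for some }\lambda'\ge\lambda\big)\le\lambda^{-1/\gamma}.
$$

*Proof.* See the Appendix.

For $\gamma=1$, the first activation knot of $y_{t-1}$ is bounded by $\mathcal E_T$ and is therefore an e-value (Vovk and Wang, 2021). The penalty $\lambda=1/\alpha$ then guarantees level $\alpha$, without moment conditions or critical values.

### 3.3 Asymptotic optimality

For a sequence of levels $\alpha_T$, write $L=\log(1/\alpha_T)$ and

$$
\Pi_T(c)=\Phi\Big(\sqrt{2c}-\sqrt{8L/\mathcal I}\Big). \tag{7}
$$

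**Theorem 2** (Power envelope). *Let Assumptions 1 and 2 hold, and let $L\to\infty$ with $L=O(\log T)$. Every selector of level $\alpha_T$, even one that uses the true $F$, $a$, $\mu_0$ and $\mu_1$, has power at most $\Pi_T(c)+o(1)$, uniformly in $|\varrho|<1$.*

*Proof.* See the Appendix.

**Theorem 3** (Uniform optimality). *Let Assumptions 1 and 2 hold. Let $\lambda_T\to\infty$ with $\lambda_T=o(T)$, and put $\alpha_T=\lambda_T^{-1/\gamma}$. Then the rule $\hat\rho_{\lambda_T}\neq0$ has level $\alpha_T$, and for every $\varrho_0>-1$,*

$$
\sup_{\varrho_0\le\varrho<1}\Big|P_\varrho\big(\hat\rho_{\lambda_T}\ne0\big)-\Pi_T\big(T(1-\varrho)\big)\Big|\longrightarrow0.
$$

*Proof.* See the Appendix.

Theorem 3 is the central result. Every level sequence in Theorem 2 arises from a suitable choice of $\gamma$ and $\lambda_T$. Hence no other weight, tuning criterion or pre-test of the same level gains a non-vanishing amount of power along any sequence of roots in $[\varrho_0,1)$.

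Power rises from zero to one around $c=4L/\mathcal I$, within a window of width of order $\sqrt L$. The weight matches the envelope inside this window as well.

The envelope depends on $\alpha_T$ and $\mathcal I$ only through $\alpha_T^{1/\mathcal I}$, which gives the value of enrichment a simple form. With Laplace innovations, $\mathcal I=2$. The efficient rule at level $\alpha_T^2$ then has the power that the Gaussian envelope allows at level $\alpha_T$.

The proof shows why the fixed-level obstacles vanish. At the relevant alternatives, the log-likelihood ratio is of order $c$ and fluctuates on the scale $\sqrt c$. Ignorance of the root, the trend and the centring of the score costs only $O_p(\log c)$.

**Remark 2.** Lag selection is unaffected. For fixed parameters with $\varrho=1$, the estimator coincides w.p.a.1 with the one restricted by $\rho=0$. For fixed $|\varrho|<1$, Lemma 4 gives $\lambda_Tw^\circ\to0$ in probability. In both cases only stationary regressors with OLS weights remain effectively penalised. The usual oracle argument (Zou, 2006; Kock, 2016) therefore applies when $\lambda_T\to\infty$ and $\lambda_T=o(\sqrt T)$.

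### 3.4 Local alternatives under consistent tuning

The next theorem covers every innovation law in Assumption 1.

**Theorem 4** (Detection of local alternatives). *Let Assumption 1 hold.*

1. *If $I<\infty$, every selector of level $\alpha_T\to0$ has power tending to zero at $\varrho=1-c/T$, for every fixed $c>0$.*
2. *If $I=\infty$, there is a sequence $\lambda_T\to\infty$ with $\lambda_T=o(\sqrt T)$, depending only on $F$, such that*
$$
P_1(\hat\rho_{\lambda_T}\neq0)\to0\qquad\text{and}\qquad P_{1-c/T}(\hat\rho_{\lambda_T}\ne0)\to1\quad\text{for every }c>0.
$$
3. *Suppose that $F$ has an atom, or a density with finite and unequal one-sided limits at some point. Then the conclusion of part 2 holds for every $\lambda_T\to\infty$ with $\lambda_T=o(T)$.*

*Proof.* See the Appendix.

Part 1 is the familiar contiguity argument (Jeganathan, 1995; Leeb and Pötscher, 2008). Part 2 shows that finite information is the only obstruction. The lack of local power found by Kock (2016) is thus unavoidable for regular laws, and is caused by the OLS weight for all others. By part 3, no special tuning is needed for uniform, exponential or discrete innovations.

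## 4 Comparison with existing weights

Consider the model in which Arnold and Reinschlüssel (2024a) prove their main theorem, with independent errors. Thus $p=0$ and $\mu_0=\mu_1=0$, and (2) contains no deterministic terms. The OLS weight is $|\hat\rho|^{-\gamma}$ and the range-enriched weight is $|J/\hat\rho|^\gamma$.

To obtain $J$, divide $y_t$ by the residual standard deviation $\hat\sigma$ and regress it on each of $R$ independent standard Gaussian random walks. Then $J$ is the distance between the empirical $\upsilon/2$ and $1-\upsilon/2$ quantiles of the $R$ slopes, for a fixed $\upsilon\in(0,1)$. We let $R\to\infty$ with $T$, so that simulation noise plays no part.

**Proposition 1.** *In this setting, let Assumptions 1 and 2 hold, let $L\to\infty$ with $L=O(\log T)$, and fix any $K<\infty$.*

1. *If $F$ is Gaussian, the OLS weight with $\gamma=1$ and $\lambda_T=2\sigma^2(L+4\log L)$ has level $\alpha_T$ for large $T$. Its power is $\Pi_T(c)+o(1)$, uniformly in $0<c\le KL$.*
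2. *For any $\gamma>0$ and any deterministic $\lambda_T$ that gives level $\alpha_T$, the power of the range-enriched weight tends to zero, uniformly in $0<c\le KL$.*

*Proof.* See the Appendix.

With Gaussian innovations, enrichment therefore has nothing to add asymptotically to a well-tuned OLS weight. The range statistic does harm in this regime: it needs $c/L\to\infty$, whereas $w^\circ$ needs only that $c/L$ stay above $4/\mathcal I$ by a fixed margin. The reason is that $cJ$ remains random under the alternative, which blurs an otherwise sharp threshold.

This does not contradict the faster growth of the activation knot under fixed alternatives, or the gains at the 5% level reported by Arnold and Reinschlüssel (2024b). It shows that neither implies higher power at a common vanishing level.

## 5 Conclusion

For consistent selection, the choice of weight has an asymptotically optimal solution. The attainable trade-off between the two classification errors is (7), and one weight reaches it for all smooth innovation densities and all stationary roots. Consistency and local power are compatible precisely when the Fisher information is infinite.

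The results assume a fixed lag order and i.i.d. innovations, and the attainment results concern a prescribed penalty rather than BIC tuning. Theorem 1 requires the global minimum in (6), or a lower bound for it. Theorem 3 neglects terms of order $\log L$ against $\sqrt L$, so convergence is slow, and we make no claim about power in small samples. Growing lag orders, time-varying volatility and cointegration rank selection are natural next problems.

## Appendix: Proofs

We prove the results in the order stated and introduce lemmas where they are first needed.

**Proof of Theorem 1.** Take $\delta=a$. Then the $e_t=a(1)\mu_1+\varepsilon_t$ are i.i.d. and independent of $y_{-p},\dots,y_0$. Let $\mathcal G_t$ be generated by these initial values, the order statistics of $e$, and $e_1,\dots,e_t$. Each $r_t^j$ is $\mathcal G_{t-1}$-measurable, and $\hat g$ is $\mathcal G_0$-measurable. Given $\mathcal G_{t-1}$, the variable $e_t$ is a uniform draw from the values not yet used. For $z=e$ or $z=\hat g(e)$, the conditional mean and variance of $z_t$ are therefore $\bar z_t$ and $s_t^2$.

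For all real $x$ we have $\exp(x-x^2/6)\le1+x+x^2/3$. Indeed, the difference of the logarithms vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. With $x=hr_t(z_t-\bar z_t)$ this gives

$$
\mathrm E\big[\exp(x-x^2/6)\mid\mathcal G_{t-1}\big]\le\exp(h^2r_t^2s_t^2/3).
$$

Iterating yields $\mathrm E\exp(hN-h^2V/2)\le1$. Each $B$ in (6) thus has mean at most one at $\delta=a$, and so does $\mathcal E_T$.

If $\hat\rho_{\lambda'}\ne0$ for some $\lambda'\ge\lambda$, then (3) gives $M>\lambda M\mathcal E_T^{-\gamma}$. Hence $\mathcal E_T>\lambda^{1/\gamma}$, and Markov's inequality completes the proof. ∎

**Notation for the remaining proofs.** Uniform statements are proved along arbitrary sequences $\varrho=\varrho_T\in[\varrho_0,1)$, passing to subsequences when convenient. We may take $\mu_0=\mu_1=0$. Put

$$
\theta=1-\varrho,\qquad\tau=\min(T,1/\theta),\qquad n_t=T-t+1,\qquad X_t=(\Delta x_{t-1},\dots,\Delta x_{t-p})^\top.
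$$

Let $x_t^\delta=x_t-\sum_j\delta_jx_{t-j}$, $v_t=x_t^a$ and $d_t=\theta v_{t-1}$. Then $v_t=\varrho v_{t-1}+\varepsilon_t$ and

$$
e_t=\Delta x_t^\delta=\varepsilon_t-d_t-(\delta-a)^\top X_t,\qquad r_t^0=D_{t-1}(x^\delta)/T. \tag{A1}
$$

The $L^4$ norm of a linear combination of innovations is at most $C$ times the Euclidean norm of its coefficients. Since $x$ is an absolutely summable filter of $v$, it follows for $s,t\le T+1$ that

$$
\|v_t\|_4+\|x_t\|_4\le C\sqrt\tau,\qquad\|x_t-x_s\|_4\le C\sqrt{|t-s|},\qquad\|d_t\|_4\le C\sqrt\theta. \tag{A2}
$$

If $\theta\to0$, then $\Delta x_t=u_t-\theta x_{t-1}$ shows that $T^{-1}\sum_tX_tX_t^\top$ converges in probability to the positive definite autocovariance matrix $\Gamma$ of $u$.

From now on, "predictable" and $\mathrm E_{t-1}$ refer to the filtration of the innovations. When $I<\infty$, put

$$
\Xi_T=-\langle d,\psi(\varepsilon)\rangle+\tfrac12I|d|^2.
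$$

**Lemma 1.** *Let $I<\infty$, $c\to\infty$ and $c\le m$. Then $|d|^2/c\to\sigma^2/2$ in probability. If also $c=O(L)$ and $L'=L+o(\sqrt L)$, then*

$$
P_\varrho\big(\Xi_T+o_p(\sqrt c)>L'\big)=\Pi_T(c)+o(1).
$$

*Proof.* Squaring the recursion for $v_t$ and summing gives

$$
(2-\theta)|d|^2=\theta|\varepsilon|^2+2\varrho\langle d,\varepsilon\rangle-\theta(v_T^2-v_0^2).
$$

Hence $|d|^2=c\sigma^2/2+\langle d,\varepsilon\rangle+O_p(1)$, where $\langle d,\varepsilon\rangle=O_p(\sqrt c)$. It follows that

$$
\Xi_T=c\,\mathcal I/4-\langle d,\psi(\varepsilon)-I\varepsilon/2\rangle+O_p(1).
$$

The variable $\psi(\varepsilon_t)-I\varepsilon_t/2$ has mean zero and variance $I^2\sigma^2/4$. Moreover, $\max_t|d_t|\to0$ in probability, because $\sum_t\mathrm Ed_t^4\le CT\theta^2$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) shows that $(\Xi_T-c\,\mathcal I/4)/(\mathcal I\sqrt{c/8})$ is asymptotically standard normal.

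With $c'=4L'/\mathcal I$, the probability in question is therefore, up to $o(1)$, the value of $\Phi$ at

$$
\frac{c-c'}{\sqrt{2c}}=\big(\sqrt{2c}-\sqrt{2c'}\big)\,\frac{\sqrt c+\sqrt{c'}}{2\sqrt c}.
$$

The last factor is at least $1/2$, and it tends to one whenever the first factor is bounded. Finally, $\sqrt{2c'}=\sqrt{8L/\mathcal I}+o(1)$. ∎

**Proof of Theorem 2.** If $c/L\to\infty$, then $\Pi_T(c)\to1$, so assume $c=O(L)$. With known nuisance parameters, the data are equivalent to $v_{-p},\dots,v_T$. In this proof sums run over $-p\le t\le T$, which changes $\Xi_T$ by $o_p(1)$.

Under $P_\varrho$, the log-likelihood ratio against $P_1$ is $\ell_T=\sum_t\log\{f(\varepsilon_t)/f(\varepsilon_t-d_t)\}$. For every $L'$, the power of a selector of level $\alpha_T$ is at most

$$
\alpha_Te^{L'}+P_\varrho(\ell_T>L'). \tag{A3}
$$

Let $\omega(h)=\sup_{|u|\le|h|}\|\varphi'(\cdot-u)-\varphi'\|_2$, which is bounded and tends to zero with $h$. Write $\psi_t=\psi(\varepsilon_t)$ and define $U_t$ and $R_t$ by

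$$
U_t=\frac{\varphi(\varepsilon_t-d_t)}{\varphi(\varepsilon_t)}-1=\tfrac12d_t\psi_t+R_t.
$$

Since $\|\varphi(\cdot-h)-\varphi+h\varphi'\|_2\le|h|\omega(h)$ and $\|\varphi'\|_2^2=I/4$,

$$
\mathrm E_{t-1}R_t^2\le d_t^2\omega(d_t)^2,\qquad\mathrm E_{t-1}R_t=-\tfrac12\|\varphi(\cdot-d_t)-\varphi\|_2^2\ge-Id_t^2/8.
$$

On the event $\max_t|U_t|\le1/2$, expanding $\ell_T=-2\sum_t\log(1+U_t)$ gives

$$
\begin{aligned}
\ell_T\le{}&-\sum_td_t\psi_t+\tfrac14I|d|^2-2\sum_t(R_t-\mathrm E_{t-1}R_t)\\
&+\Big(1+2\max_t|U_t|\Big)\Big\{\tfrac12\Big(\sum_td_t^2\psi_t^2\Big)^{1/2}+|R|\Big\}^2.
\end{aligned} \tag{A4}
$$

*Bounded $c$.* This case uses only $I<\infty$ and $\alpha_T\to0$. By (A2), the variables $Td_t^2$ and $Td_t^2\psi_t^2$ are uniformly integrable. Hence $\mathrm E|R|^2\to0$ and $\max_t|U_t|\to0$ in probability. The right side of (A4) is $O_p(1)$, and (A3) with $L'=L/2$ shows that the power tends to zero.

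*Diverging $c$.* Assumption 2 and (A2) give

$$
\mathrm E|R|^2\le Cc\,\theta^\eta,\qquad\sum_t\mathrm E|d_t\psi_t|^{2+\eta}\le Cc\,\theta^{\eta/2}.
$$

Both bounds decay polynomially in $T$. Hence so do, in probability, $|R|$, $\max_t|U_t|$ and $\sum_t(R_t-\mathrm E_{t-1}R_t)$. The same holds for $\sum_td_t^2(\psi_t^2-I)$. To see this, take $q=1+\eta/2$ in the inequality $\mathrm E|\sum_tz_t|^q\le2\sum_t\mathrm E|z_t|^q$, valid for martingale differences and $1\le q\le2$ (von Bahr and Esseen, 1965).

As $|d|^2=O_p(\log T)$, (A4) becomes $\ell_T\le\Xi_T+o_p(1)$. Now apply (A3) and Lemma 1 with $L'=L-L^{1/4}$. ∎

Five lemmas prepare the proofs of Theorems 3 and 4. Define $T\times T$ matrices by $(Hz)_t=\bar z_t$ and $A=\mathrm{Id}-H$, so that $N(r,z)=\langle r,Az\rangle$.

**Lemma 2** (Forward deviations).

1. *$A$ has operator norm at most one. Both $|Hz|^2$ and $|H^\top z|^2$ are at most $2\langle z,Hz\rangle$.*
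2. *If $r$ is predictable, so is $A^\top r$. If also $z$ is a martingale difference sequence, then*
$$
\|N(r,z)\|_2\le C\sqrt T\log T\,\max_t\|r_t\|_4\max_t\|z_t\|_4.
$$
3. *$\sqrt{V(r,z)}$ is a seminorm in each argument. Uniformly over all $r,z$ with $|r_t|\le r_t^*$ and $|z_t|\le z_t^*$,*
$$
V(r,z)=O_p\big(T\max_t\|r_t^*\|_4^2\max_t\|z_t^*\|_4^2\big).
$$
4. *For $0\le j\le p$, uniformly in $\delta\in\mathcal D$,*
$$
T\,N(r^0,\Delta x_{\cdot-j})=\sum_tx^\delta_{t-1}\Delta x_{t-j}+O_p(\tau\log T),
$$
*and the sum on the right is $O_p(T)$.*

*Proof.* 1. The rows of $A$ are orthogonal, with squared lengths $1-1/n_t$. This gives the norm bound. Then $|z-Az|^2\le2|z|^2-2\langle z,Az\rangle=2\langle z,Hz\rangle$, and likewise for $A^\top$.

2. We have $(A^\top r)_s=r_s-\sum_{t\le s}r_t/n_t$, and $N(r,z)=\sum_s(A^\top r)_sz_s$ is a sum of orthogonal terms.

3. $V$ is a non-negative quadratic form in each argument. It is at most $C\sum_tr_t^{*2}\big(z_t^{*2}+n_t^{-1}\sum_{s\ge t}z_s^{*2}\big)$. Take expectations and use the Cauchy–Schwarz inequality.

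4. By linearity, it suffices to replace $x^\delta$ by $x_{\cdot-i}$ with $0\le i\le p$. Write $D_{t-1}(x_{\cdot-i})=x_{t-1-i}-k_t$. The weights in (5) are $O(1/t)$ and change by $O(1/t^2)$ from one $t$ to the next. Hence $\|k_t\|_2\le C\sqrt\tau$ and $\|k_{t+1}-k_t\|_2\le C\sqrt\tau/t$. Summation by parts gives $\sum_tk_t\Delta x_{t-j}=O_p(\tau\log T)$.

Next, $(H\Delta x_{\cdot-j})_t=(x_{T-j}-x_{t-1-j})/n_t$ has $L^2$ norm at most $C\sqrt\tau/n_t$, so it also contributes $O_p(\tau\log T)$. The last claim holds because $\|x_{t-1-i}-x_{t-1-j}\|_2\le C$ and

$$
2\sum_tx_{t-1-j}\Delta x_{t-j}=x_{T-j}^2-x_{-j}^2-\sum_t(\Delta x_{t-j})^2.\qquad∎
$$

The population version of the score estimate is defined by

$$
\Sigma=\operatorname{Var}b(\varepsilon_t),\quad\kappa=\mathrm Eb'(\varepsilon_t),\quad\beta=(\Sigma+\mathrm{Id})^{-1}\kappa,\quad g_m=\beta^\top\big(b-\mathrm Eb(\varepsilon_t)\big),\quad I_m=\beta^\top\kappa.
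$$

Note that $|\beta|\le m^2$ and $\mathrm Eg_m'(\varepsilon_t)=I_m\ge\mathrm Eg_m(\varepsilon_t)^2$.

**Lemma 3** (Score approximation). *For every $F$ in Assumption 1, $I_m\to I$. If $I<\infty$, then $\mathrm E(g_m-\psi)^2(\varepsilon_t)\le I-I_m$. For some $\eta'>0$, we have $I-I_m=O(m^{-\eta'})$ under Assumption 2, and $I_m\ge m^{\eta'}$ for large $m$ under the condition in part 3 of Theorem 4.*

*Proof.* Expectations are under $F$. The number $I_m$ is the maximum over $\beta$ of $2\beta^\top\kappa-\beta^\top\Sigma\beta-|\beta|^2$. If $I<\infty$, integration by parts turns this into $I_m=I-\mathrm E(g_m-\psi)^2-|\beta|^2$, which proves the second claim.

Let $1\le K\le m$. Suppose that $g$ is supported in $[-K,K]$ and that $g$ and its first three derivatives are bounded by $K$. Its Fourier coefficients on $[-\pi m,\pi m]$ at frequency $k/m$ are $O(K^2m^2/k^3)$. Truncation at $k=m^2$ therefore changes the periodic extension of $g$, and its derivative, by $O(K^2/m)$ uniformly. By Parseval's identity, the squared coefficients sum to $O(K^3/m)$. Since $P(|\varepsilon_t|>\pi m)=O(m^{-2})$,

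$$
I_m\ge2\,\mathrm Eg'-\mathrm Eg^2-CK^4/m. \tag{A5}
$$

Keeping $g$ fixed proves $I_m\to I$.

Under Assumption 2, let $\varphi_h$ be the convolution of $\varphi$ with a smooth probability kernel rescaled to $[-h,h]$. Put $k_h=\|\varphi'\|_2\sqrt h$. Then $|\varphi-\varphi_h|\le k_h$, so $\varphi\le\varphi_h+k_h\le\varphi+2k_h$. Let $\chi$ be a smooth cut-off with values in $[0,1]$, equal to one on $|x|\le1/h$ and zero on $|x|\ge2/h$. For $g=-2\chi\varphi_h'/(\varphi_h+k_h)$,

$$
(g-\psi)\varphi=-2(\varphi_h'-\varphi')\frac{\chi\varphi}{\varphi_h+k_h}+2\varphi'\Big(1-\frac{\chi\varphi}{\varphi_h+k_h}\Big).
$$

The first term has $L^2$ norm $O(h^\eta)$. The last bracket lies in $[0,1]$ and is $O(h^{1/4})$ on $\{|x|\le1/h,\ f(x)>\sqrt h\}$. The complement of this set has probability $O(h^{1/3})$, as one sees by splitting at $|x|=h^{-1/6}$.

Hölder's inequality and $\mathrm E|\psi|^{2+\eta}<\infty$ now bound $I-(2\mathrm Eg'-\mathrm Eg^2)=\mathrm E(g-\psi)^2$ by a positive power of $h$. For this $g$, (A5) holds with $K=h^{-C}$. Taking $h$ to be a small negative power of $m$ gives the stated rate.

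Finally, let $g(x)=k((x-x_0)/h)$, with $k$ smooth and supported in $[-1,1]$. If $x_0$ is an atom, choose $k'(0)=1$. Then $\mathrm Eg'\ge1/(Ch)$ for small $h$, and $\mathrm Eg^2=O(1)$. If $x_0$ is a jump of the density, choose $k(0)=1$. Then $\mathrm Eg'\to f(x_0-)-f(x_0+)\neq0$ and $\mathrm Eg^2=O(h)$, and we multiply $g$ by a small multiple of $\pm1/h$. In both cases $2\mathrm Eg'-\mathrm Eg^2\ge1/(Ch)$ with $K=O(h^{-4})$. The same kind of choice of $h$ in (A5) proves the last claim. ∎

Let $r^\circ$ be $r^0$ evaluated at $\delta=a$, and put

$$
N^\circ=\langle r^\circ,Ag_m(\varepsilon)\rangle-I_m\langle r^\circ,Ad\rangle,\qquad\Lambda(h)=hN^\circ-\tfrac12h^2I_m|r^\circ|^2,
$$

$$
B^\circ=\int_{-2m}^{2m}\frac{e^{\Lambda(h)}\,dh}{\pi(1+h^2)}.
$$

**Lemma 4** (Eliminating the nuisance parameters). *Let Assumption 1 hold.*

1. *If $c>m$, then $\log\mathcal E_T\ge\sqrt m/C$ w.p.a.1.*
2. *If $c\le m$, then $\log\mathcal E_T\ge\min(m/C,\log B^\circ)-C$ w.p.a.1.*

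*Proof.* All bounds are uniform over the values of $\delta$ under consideration.

*Step 1: $c>m$.* Here $\tau\le T/m$. By part 4 of Lemma 2,

$$
T\,N(r^0,e)=\sum_tx^\delta_{t-1}\Delta x^\delta_t+o_p(T)=-\tfrac12|e|^2+o_p(T).
$$

By (A1), $|e|^2\ge|\varepsilon|^2+2\langle\varepsilon,e-\varepsilon\rangle=T\sigma^2+O_p(\sqrt T)$. Hence $N(r^0,e)\le-\sigma^2/3$ w.p.a.1. Part 3 of Lemma 2 gives $V(r^0,e)=O_p(\tau/T)=O_p(1/m)$. Restricting (4) to $h\in[-2\sqrt m,-\sqrt m]$ proves part 1.

*Step 2: $c\le m$ and $|\delta-a|\ge m/\sqrt T$.* By (A2), $|r^j-\Delta x_{\cdot-j}|^2$ and $|He|^2$ are $O_p(\log T)$. Together with (A1) and $|d|^2=O_p(m)$, this gives

$$
\big(N(r^j,e)\big)_{j=1}^p=-\sum_tX_tX_t^\top(\delta-a)+O_p(\sqrt{Tm}).
$$

Thus, w.p.a.1, for each such $\delta$ some $j\ge1$ has $|N(r^j,e)|\ge m\sqrt T/C$. Also $V(r^j,e)=O_p(T)$. Restrict (4) to those $h$ that have the sign of $N(r^j,e)$ and satisfy $1\le|h|\sqrt T\le2$. Then $\log B(r^j,e)\ge m/C-O_p(\log T)$.

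*Step 3: $c\le m$ and $|\delta-a|<m/\sqrt T$.* Call a term *negligible* if it is $O_p(m^C/\sqrt T)$. This property survives multiplication by any power of $m$.

Write $r=r^0$ and $\xi=e-\varepsilon$. By (A2), the suprema over $\delta$ of $|r_t|$, $|r_t-r_t^\circ|$ and $|\xi_t|$ have $L^4$ norms of order $T^{-1/2}$, $m/T$ and $m/\sqrt T$, respectively. The $i$th derivative of $b$ has norm at most $m^{i+1}$. Hence $\hat\Sigma-\Sigma$ and $\hat\kappa-\kappa$ are negligible. So is $\hat\beta-\beta$, where $\hat\beta=(\hat\Sigma+\mathrm{Id})^{-1}\hat\kappa$, because both inverses have norm at most one.

To treat $N$, expand

$$
b(e_t)=b(\varepsilon_t)+\kappa\xi_t+\big(b'(\varepsilon_t)-\kappa\big)\xi_t+O(m^3\xi_t^2).
$$

The remainder has a negligible effect on $N(r,b(e))$, by the Cauchy–Schwarz inequality and part 1 of Lemma 2. Both $r$ and $\xi$ are predictable and affine in $\delta-a$. Applying part 2 of Lemma 2 to each coefficient shows that the effect of the third term is negligible, as is $N(r-r^\circ,b(\varepsilon))$. For the second term,

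$$
N(r,\xi)=-\langle r^\circ,Ad\rangle-\langle r-r^\circ,Ad\rangle-\sum_{j=1}^p(\delta_j-a_j)N(r,\Delta x_{\cdot-j}).
$$

The middle term is negligible by the Cauchy–Schwarz inequality, and the last by part 4 of Lemma 2.

Up to a negligible error, $N(r,b(e))$ therefore equals $N(r^\circ,b(\varepsilon))-\kappa\langle r^\circ,Ad\rangle$, which is $O_p(m^C)$. Multiplying by $\hat\beta$ shows that $N(r,\hat g(e))-N^\circ$ is negligible.

To treat $V$, write

$$
\hat g(e_t)-\beta^\top b(\varepsilon_t)=(\hat\beta-\beta)^\top b(e_t)+\beta^\top\big(b(e_t)-b(\varepsilon_t)\big).
$$

Part 3 of Lemma 2 then shows that $V(r,\hat g(e))-V(r^\circ,z)$ is negligible, where $z=g_m(\varepsilon)$. Put $\varsigma^2=\mathrm Ez_t^2\le I_m$. Since $|z_t|\le2m^3$, both $(z_t-\bar z_t)^2-z_t^2$ and $s_t^2-\varsigma^2$ have $L^2$ norm at most $Cm^6/\sqrt{n_t}$. The martingale $\sum_tr_t^{\circ2}(z_t^2-\varsigma^2)$ has variance $O(m^{12}/T)$. Hence $V(r^\circ,z)-\varsigma^2|r^\circ|^2$ is negligible.

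For $|h|\le2m$, the exponent in $B(r,\hat g(e))$ is thus at least $\Lambda(h)-o_p(1)$. Steps 2 and 3 together prove part 2. ∎

**Lemma 5** (Logarithmic loss). *If $I<\infty$, $c\to\infty$ and $c\le m$, then*

$$
\log B^\circ\ge-\langle d,g_m(\varepsilon)\rangle+\tfrac12I_m|d|^2-O_p(\log c).
$$

*Proof.* We have $\mathrm E|r^\circ|^2=O(1/c)$, $\mathrm E|d|^2=O(c)$ and $N^\circ=O_p(1)$. Hence $\Lambda$ varies by $O_p(1)$ on $[-c-1,-c]$, and $\log B^\circ\ge\Lambda(-c)-O_p(\log c)$.

Put $\hat d=cr^\circ$, so that $\hat d_t=\theta D_{t-1}(v)$. Rearranging gives

$$
\begin{aligned}
\Lambda(-c)={}&-\langle d,g_m(\varepsilon)\rangle+\tfrac12I_m|d|^2-\langle A^\top\hat d-d,\,g_m(\varepsilon)\rangle\\
&-I_m\Big\{\tfrac12|\hat d-d|^2+\langle d,Hd\rangle+\langle\hat d-d,Hd\rangle\Big\}.
\end{aligned} \tag{A6}
$$

Now $0\le\mathrm Ed_sd_t\le C\theta\varrho^{|t-s|}$. For fixed $t$, the sum of these covariances over any $n$ indices $s$ is at most $C\min(n\theta,1)$. Using the $O(1/t)$ bound on the weights in (5), we obtain

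$$
\mathrm E(\hat d_t-d_t)^2\le C\min(\theta,1/t),\qquad\mathrm E\,d_t(Hd)_t\le C\min(\theta,1/n_t).
$$

Both bounds sum over $t$ to $O(\log c)$. By part 1 of Lemma 2, $\langle d,Hd\rangle$ is non-negative, and $\mathrm E|Hd|^2$ and $\mathrm E|H^\top d|^2$ are $O(\log c)$. The term in braces in (A6) is therefore $O_p(\log c)$.

Finally, $A^\top\hat d-d=A^\top(\hat d-d)-H^\top d$ is predictable and has expected squared norm $O(\log c)$. Its inner product with $g_m(\varepsilon)$ is $O_p(\sqrt{\log c})$. ∎

**Lemma 6** (From evidence to activation). *Let Assumption 1 hold, $\lambda_T=o(T)$ and $\liminf c>0$. For every sequence $K_T\to\infty$,*

$$
P_\varrho(\hat\rho_{\lambda_T}\ne0)\ge P_\varrho\big(\mathcal E_T^{\,\gamma}>K_T\lambda_T\big)-o(1).
$$

*Proof.* We may assume that $\theta\to\theta_\infty$ and that $c$ converges in $(0,\infty]$.

*Case $\theta_\infty>0$.* The sample second moments converge to those of a stable autoregression whose coefficient on $y_{t-1}$ is $-\theta_\infty a(1)\ne0$. Imposing $\rho=0$ thus raises the residual sum of squares by at least $T/C$ w.p.a.1. The penalty at the OLS estimate is at most $2\lambda_T(w^\circ|\hat\rho|+p)$. This is $o_p(T)$, by Lemma 4 and $M=O_p(T)$. Hence $\hat\rho_{\lambda_T}\ne0$ w.p.a.1.

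*Case $\theta_\infty=0$.* By (3), it suffices to show that $M/G(\lambda_T)=O_p(1)$. Let $\tilde y$, $\tilde v$ and $\tilde X$ be the residuals from regressing $y_{t-1}$, $v_{t-1}$ and $X_t^\top$ on $(1,t)$. By (A2), the lines fitted to $y_{t-1}$ and $v_{t-1}$ have height $O_p(\sqrt\tau)$ and slope $O_p(\sqrt\tau/T)$. By summation by parts, the projection of each $\Delta x_{\cdot-j}$ on $(1,t)$ has norm $O_p(1)$. With part 4 of Lemma 2, this gives

$$
\langle\tilde y,\Delta x_{\cdot-j}\rangle=O_p(T),\qquad\tilde X^\top\tilde X/T\xrightarrow{p}\Gamma,\qquad\tilde X^\top\Delta v=o_p(T). \tag{A7}
$$

Let $\hat\delta^0(\lambda)$ be the Lasso estimate restricted by $\rho=0$. Its residual vector is no longer than $\Delta y$. Hence $\sup_\lambda|\hat\delta^0(\lambda)|=O_p(1)$ and $M=O_p(T)$. Also, (A7) gives $\hat\delta^0(0)\xrightarrow{p}a$.

For fixed $k$, we have $4|\tilde y|^2/T\ge T^{-1}\sum_{t>k}(\tilde y_t-\tilde y_{t-k})^2$. The right side converges to the stationary variance of $u_1+\dots+u_k$, which is unbounded in $k$. Thus $|\tilde y|^2/T\xrightarrow{p}\infty$. By (A7), it follows that $\hat\rho\xrightarrow{p}0$ and $\hat\delta\xrightarrow{p}a$.

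Comparing the restricted loss at $\hat\delta^0(\lambda_T)$ and at $\hat\delta$ gives

$$
\big|\tilde X\big(\hat\delta^0(\lambda_T)-\hat\delta^0(0)\big)\big|^2\le\big|\tilde X\big(\hat\delta-\hat\delta^0(0)\big)\big|^2+2p\lambda_T=o_p(T).
$$

Consequently $G(\lambda_T)=|\langle\tilde y,\Delta v\rangle|+o_p(T)$. Since $v_{t-1}-a(1)x_{t-1}$ is a fixed linear function of $X_t$, (A7) gives $a(1)G(\lambda_T)=|\langle\tilde v,\Delta v\rangle|+o_p(T)$.

Extend the fitted line to define $\tilde v_{T+1}$. Because $\sum_{t\le T}\tilde v_t=0$, telescoping yields

$$
2\langle\tilde v,\Delta v\rangle/T=(\tilde v_{T+1}^2-\tilde v_1^2)/T-\sigma^2+o_p(1).
$$

If $c\to\infty$, the first term on the right is $O_p(\tau/T)=o_p(1)$. If $c$ has a finite limit, it converges in law to a quadratic form in a centred Gaussian vector, which has no atom at $\sigma^2$. In both cases $T/G(\lambda_T)=O_p(1)$. ∎

**Proof of Theorem 3.** Theorems 1 and 2 give the level and the upper bound on power. If $c$ is bounded, then $\Pi_T(c)\to0$ and nothing more is needed. Let $c\to\infty$ and put $L'=L+L^{1/4}$. By Lemma 6, the power is at least $P_\varrho(\log\mathcal E_T>L')-o(1)$.

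If $c>m$, this tends to one by part 1 of Lemma 4, since $L=o(\sqrt m)$.

If $c\le m$, part 2 of Lemma 4 lets us replace $\mathcal E_T$ by $B^\circ$, at the cost of adding a constant to $L'$. Lemma 3 gives $\langle d,g_m(\varepsilon)-\psi(\varepsilon)\rangle=o_p(\sqrt c)$, so Lemma 5 yields

$$
\log B^\circ\ge\Xi_T-\tfrac12(I-I_m)|d|^2-o_p(\sqrt c).
$$

When $c/L\to\infty$, the right side is $(1+o_p(1))\,c\,\mathcal I/4$ and the power tends to one. When $c=O(L)$, we have $(I-I_m)|d|^2=O_p(m^{-\eta'}\log T)=o_p(1)$. Lemma 1 then shows that the power is at least $\Pi_T(c)-o(1)$. ∎

**Proof of Theorem 4.** Part 1 is the case of bounded $c$ in the proof of Theorem 2.

Let $I=\infty$ and fix $c>0$. Then $v_{\lfloor Ts\rfloor}/(\sigma\sqrt T)$ converges weakly in the uniform norm to $W_c(s)=\int_0^se^{-c(s-u)}dW(u)$, where $W$ is standard Brownian motion (Phillips, 1987). By the extended continuous mapping theorem, $Q_T=\langle r^\circ,Ad\rangle$ converges in law to $c\sigma^2Q(W_c)$, where

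$$
Q(\phi)=\int_0^1\Big\{\phi(s)-\int_0^s\frac{6u-2s}{s^2}\phi(u)\,du\Big\}\Big\{\phi(s)-\frac1{1-s}\int_s^1\phi(u)\,du\Big\}\,ds.
$$

We claim that $Q(W_c)\ne0$ almost surely. For $\phi_0(s)=s^2$, the first factor is $s^2/6$ and the second is negative, so $Q(\phi_0)<0$. The function $\phi_0$ lies in the Cameron–Martin space of $W_c$. Hence $W_c=Z\phi_0+W'$, where $Z$ is a non-degenerate normal variable independent of $W'$. Given $W'$, the variable $Q(W_c)$ is a quadratic polynomial in $Z$ with non-zero leading coefficient. This proves the claim.

Fix $\epsilon>0$. Since $|r^\circ|=O_p(1)$, there is $k\in(0,1)$ such that, for large $T$, both $|Q_T|\ge k$ and $|r^\circ|^2\le1/k$ hold with probability at least $1-\epsilon$. Moreover, $\langle r^\circ,Ag_m(\varepsilon)\rangle$ has variance at most $I_m\mathrm E|r^\circ|^2$. On the event just described,

$$
\Lambda(h)\ge I_mk^3/4-O_p(\sqrt{I_m})\qquad\text{whenever }hQ_T<0\text{ and }k^2/2\le|h|\le k^2.
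$$

By Lemma 3, $I_m\to\infty$. Hence $\log B^\circ\ge I_mk^3/5$ with probability at least $1-\epsilon-o(1)$.

Now let $\lambda_T\to\infty$ with $\lambda_T=o(T)$ and $\log\lambda_T=o(I_m)$. As $\epsilon$ was arbitrary, Lemma 4 gives $\mathcal E_T^{\,\gamma}>\lambda_T^2$ w.p.a.1. The power tends to one by Lemma 6, and the level tends to zero by Theorem 1.

For part 2, take $\lambda_T=1+\min(I_m,\log T)$. In part 3, the condition $\log\lambda_T=o(I_m)$ is automatic by Lemma 3. ∎

**Proof of Proposition 1.** *Part 1.* In this part, put

$$
N=\frac{\sum_ty_{t-1}\Delta y_t}{\sigma^2T},\qquad V=\frac{\sum_ty_{t-1}^2}{\sigma^2T^2},\qquad Z=\frac N{\sqrt V}.
$$

Activation occurs exactly when $Z^2/2>L'$, where $L'=L+4\log L$. Each $\exp(hN-h^2V/2)$ is a Gaussian likelihood ratio. The mixture $B$ formed as in (4) thus has mean one under $P_1$. Integrating over $|h-N/V|\le V^{-1/2}$ gives

$$
B\ge\frac{e^{Z^2/2}}{C\{V^{1/2}+(1+|Z|)^2V^{-1/2}\}}.
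$$

On the event $\{Z^2/2>L',\ L'^{-4}\le V\le L'^2\}$, this is at least $e^{L'}/(CL'^3)$. By Markov's inequality, the event has probability $O(L'^3e^{-L'})$.

Under $P_1$, $V$ is a weighted sum of independent $\chi^2_1$ variables. The weights are

$$
\Big\{4T^2\sin^2\frac{(2k-1)\pi}{4T+2}\Big\}^{-1}\ge(\pi k)^{-2},\qquad k=1,\dots,T,
$$

and sum to at most one. Hence $\mathrm Ee^{V/4}\le\sqrt2$ and $P_1(V>L'^2)\le\sqrt2\,e^{-L'^2/4}$. Using the first $k=\lceil L'\rceil$ summands gives $P_1(V<L'^{-4})\le(\pi k/L'^2)^k$. The activation probability is therefore $O(L'^3e^{-L'})=o(\alpha_T)$.

Under $P_\varrho$, we have $Z^2/2=\max_h(hN-h^2V/2)$, and the value at $h=-c$ is $\Xi_T$. Lemma 1 and Theorem 2 give the power.

*Part 2.* By Theorem 2, the power tends to zero uniformly in $c\le L/\mathcal I$. Let $L/\mathcal I\le c\le KL$, where we may assume $K\geq1$. By telescoping and Lemma 1,

$$
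T^{-1}\sum_ty_{t-1}\Delta y_t\xrightarrow{p}-\sigma^2/2,\qquad T\hat\rho/c\xrightarrow{p}-1.
$$

By (3), activation is therefore equivalent to

$$
cJ<c^2k_T(1+o_p(1)),\qquad k_T=\Big(\frac{\sigma^2T^{1-\gamma}}{2\lambda_T}\Big)^{1/\gamma}. \tag{A8}
$$

Put $Y_s=\sum_{t=s}^Ty_t$. For a simulated walk $q_t$, summation by parts shows that the slope equals

$$
\frac{|Y|}{\hat\sigma T^2}\cdot\frac{\mathcal N}{\mathcal Q},\qquad\mathcal N=\frac{\langle Y,\Delta q\rangle}{|Y|},\qquad\mathcal Q=\frac{|q|^2}{T^2}.
$$

Given the data, $\mathcal N$ is standard normal and $\mathcal N/\mathcal Q$ is symmetric. The law of $\mathcal Q$ does not depend on the data and converges to a law on $(0,\infty)$. Thus $|\mathcal N/\mathcal Q|$ and its reciprocal are tight, uniformly in the data. Since $R\to\infty$, the inter-quantile range of these ratios lies in $[1/C,C]$ w.p.a.1. It follows that the ratio of $cJ$ to $\theta|Y|/T$ lies between two positive constants w.p.a.1.

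The recursion for $y_t$ gives $\theta Y_s=\sum_{t=s+1}^{T+1}\varepsilon_t+y_s-y_{T+1}$. By (A2) and Donsker's theorem,

$$
\frac{\theta|Y|}T\xrightarrow{d}\sigma\Big(\int_0^1W(s)^2ds\Big)^{1/2}.
$$

The limit is positive almost surely, but it has positive probability of lying in any interval $(0,\epsilon)$.

If $L^2k_T$ did not tend to zero, (A8) would give non-vanishing power at $c=L/\mathcal I$ along a subsequence, contradicting Theorem 2. Hence $c^2k_T\to0$ uniformly in $c\le KL$. As $1/(cJ)=O_p(1)$, the probability of (A8) tends to zero. ∎
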